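\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ReLU}{ReLU}

\title{The Price of Feasibility in the Verification of\\ Wasserstein Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein robustness of an image classifier can be certified on an $L_1$-ball of flows. This is cheap but incomplete, because some flows produce negative pixels. Removing these flows restores completeness but destroys the $L_1$-ball. We determine the optimal trade-off between the two options. Consider images with $N$ pixels and an affine domain shift that covers the Wasserstein ball of radius $r$ and produces only valid images within distance $R$, where $2r\le R\le\sqrt N$. In the worst case over images, the least number of vertices of such a domain is $\exp\Theta(\log N+K)$, with $K=N\log(1+r)/(R+R^2)$. The upper bound comes from a new randomised attack that does not depend on the classifier. The exponent $K$ remains optimal for adaptive use of a complete $L_1$-certifier. Under the randomised exponential time hypothesis it is optimal for all algorithms, already on input-convex networks, whose $L_1$-balls can be certified exactly in polynomial time.
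\end{abstract}

\section{Introduction}

Perturbations of images are usually measured in an $L_p$-norm, which ignores where the pixels are. Wong et al.\ \cite{wong} proposed to measure them in the Wasserstein metric, so that an adversary pays for the distance over which it moves intensity. Levine and Feizi \cite{levine}, building on Ling and Okada \cite{ling}, described such a perturbation by a flow between adjacent pixels. The Wasserstein distance is then the least $L_1$-norm of a flow.

Wegel et al.\ \cite{wegel} turned this domain shift into two certification methods. Their \emph{vanilla} method certifies an $L_1$-ball of flows. It is incomplete, since the ball contains infeasible flows, which produce negative pixels. Their \emph{fine-tuned} method discards these flows. It can be complete, but it needs a certifier for general polytopes. They point out that one trades precision against computation here, and they leave the trade-off unquantified. An $L_1$-ball is convenient because it has few vertices. One may therefore hope for a better domain shift that still has few vertices, produces no infeasible images, and loses only a small factor in the radius.

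In this work we determine how far this hope can be realised. Suppose that the domain has to cover all $n\times n$ images within distance $r$ of a given image, and may contain only valid images within distance $R$. Distances are measured in pixels, $N=n^2$ and $2r\le R\le n$. We prove that the optimal number of vertices is, in the worst case over images,
\begin{equation}\label{eq:K}
\exp\Theta(\log N+K),\qquad K:=\frac{N\log(1+r)}{R(1+R)}
\end{equation}
(theorem \ref{thm:main}). Polynomial size thus achieves $R/r=O(N/\log N)$ for every image, whereas the loss of the vanilla method is unbounded, and this factor cannot be improved. Even around the uniform gray image, a domain of polynomial size that covers a radius of one pixel must reach out to $\Omega(n/\sqrt{\log n})$ pixels. We also show that $K$ is the optimal exponent for the running time of any verifier of input-convex networks, assuming the randomised exponential time hypothesis (theorems \ref{thm:eth} and \ref{thm:attack}). Appendix \ref{app} gives NP-hardness within a factor $n^{1-\varepsilon}$ for convex networks with one hidden layer.

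We know of no earlier bounds on this trade-off. Verification of general ReLU networks is hard \cite{katz,froese}, and so is approximating their $L_1$-radius within a logarithmic factor \cite{weng}. Hardness on $L_1$-balls, however, needs non-convex networks. For input-convex networks \cite{amos}, which have been proposed for certification \cite{pfrommer}, recent hardness results concern Lipschitz constants \cite{das,dewasurendra}. Croce and Hein \cite{croce} showed that pixel constraints matter for $L_1$-attacks. The closest geometric results place a polytope with few vertices between a convex body and a dilate of it \cite{barvinok,naszodi}. In that setting Huang and Rudelson \cite{huang} constructed centred bodies in $\R^N$ for which polynomially many vertices lose a factor $\Omega(N/\log N)$. These results do not apply to our problem, because a dilated Wasserstein ball can leave the set of images. Techniques that we borrow are credited where they are used.

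\section{Preliminaries}

Let $\X=\{1,\dots,n\}^2$ with $n\ge2$ and $N=n^2$. The ground metric $d$ may be any metric with
\[
\norm{x-y}_\infty\le d(x,y)\le\norm{x-y}_1 .
\]
This includes the $L_1$-metric of \cite{wegel} and the Euclidean metric. In statements about running time, the distances and all other inputs are rational. An \textbf{image} is a probability vector in $\R^\X$. We write $e_x$ for the unit mass at $x$, $u$ for the uniform image, $v(A)=\sum_{x\in A}v_x$ and $A^c=\X\setminus A$.

For nonnegative vectors of equal mass, $W_1(\mu,\nu)$ is the least cost $\sum\pi(x,y)d(x,y)$ of a coupling $\pi$. It is homogeneous and subadditive in the pair $(\mu,\nu)$. The ball $B_r(\mu)$ is the compact convex set of \emph{images} $\nu$ with $W_1(\mu,\nu)\le r$. Throughout, $0<2r\le R\le n$ and $K$ is given by (\ref{eq:K}). Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

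\subsection{The Gap Problem}

A classifier \textbf{accepts} $v\in\R^\X$ if it assigns the correct label to $v$. It is \textbf{convex} if there is a convex score $g:\R^\X\to\R$ such that it accepts $v$ exactly when $g(v)\le0$. Linear classifiers are convex, and so are input-convex networks with respect to one of their two classes. A convex classifier accepts a whole polytope if and only if it accepts the vertices.

In the \textbf{gap problem} we are given $\mu$, $r$, $R$ and a classifier. We must answer ``robust'' if all of $B_R(\mu)$ is accepted, and ``not robust'' if some image in $B_r(\mu)$ is rejected. In the remaining case both answers are allowed. A randomised verifier must be correct with probability at least $2/3$.

\subsection{Domain Shifts}

An affine image of an $L_1$-ball in dimension $m$ is the convex hull of $2m$ points. For the vanilla method these are the points $\mu+r(e_y-e_x)$ with $x,y$ adjacent. If $\mu_x<r$ for some $x$, they are not all images. For example, the score $g(v)=-v_x$ accepts every image, but its vanilla radius is only $\mu_x$.

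We call a finite set $V\subset\R^\X$ an \textbf{$(r,R)$-domain} for $\mu$ if
\[
B_r(\mu)\subset\conv V\subset B_R(\mu),
\]
and we write $M(\mu;r,R)$ for the least size of such a set. The two inclusions say exactly that certifying $\conv V$ solves the gap problem for every classifier. This certification can be passed to an $L_1$-certifier, since
\[
\delta\mapsto\mu+\sum_{v\in V}\ReLU(\delta_v)(v-\mu)
\]
maps the unit $L_1$-ball of $\R^V$ onto $\conv V$.

\section{Certification}

All lower bounds in this section rest on one observation. An adversary with budget $r$ can empty a random set of pixels. An image in $B_R(\mu)$ has to keep many pixels lit, so it is unlikely to be empty on that set.

\subsection{A Hard Image}

Fix a path that visits every pixel once by horizontal and vertical unit steps, and let $o$ be its last pixel. Put
\[
\lambda=\min\{1,2R\},\qquad \mu^*=(1-\lambda)e_o+\lambda u,\qquad
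\tau=\frac{\lambda}{4N},\qquad T(v)=\{x:v_x\ge\tau\},
\]
\[
s=\frac{N}{4(4R+1)^2},\qquad \kappa=\Big(1+\frac{r}{10\lambda}\Big)^{-1},\qquad L=(s-1)\log\frac1\kappa .
\]
For $R\ge1/2$, the image $\mu^*$ is uniform. A \textbf{$\kappa$-random set} contains $o$, and contains every other pixel independently with probability $\kappa$.

\begin{lemma}[Random Supports]\label{lem:hard}
Let $Z$ be a $\kappa$-random set.
\begin{enumerate}
\item Every $v\in B_R(\mu^*)$ has $|T(v)|\ge s$.
\item With probability at least $9/10$, some image in $B_r(\mu^*)$ is supported on $Z$.
\item A fixed set of at least $s$ pixels lies in $Z$ with probability at most $e^{-L}$, and $L\ge K/1440-\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $R<1/2$. Each pixel outside $T(v)$ sends away mass at least $3\lambda/(4N)=3R/(2N)$, at cost at least one per unit. There are at most $2N/3$ such pixels, so $|T(v)|\ge N/3\ge s$. Now let $R\ge1/2$. An optimal coupling of $u$ and $v$ moves mass at most $1/2$ further than $2R$, and mass at most $1/4$ arrives outside $T(v)$. Hence at least $N/4$ pixels lie within distance $2R$ of $T(v)$. At most $(4R+1)^2$ pixels lie within this distance of any one pixel.

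2. Move the mass of each pixel forward along the path to the first pixel of $Z$. It takes at least $j$ steps with probability at most $(1-\kappa)^j$. The expected cost is thus at most $\lambda\sum_{j\ge1}(1-\kappa)^j=r/10$, and Markov's inequality applies.

3. The probability is at most $\kappa^{s-1}=e^{-L}$. For $R\ge1/2$ we have $s\ge N/(144R^2)$ and $\log(1/\kappa)\ge\log(1+r)/10$. For $R<1/2$ we have $s\ge N/36$ and $\log(1/\kappa)\ge r/(40R)$. In both cases $s\log(1/\kappa)\ge K/1440$ and $1/\kappa\le N$.
\end{proof}

\subsection{Certification by Domain Shifts}

A \textbf{query} is a finite set of points of $\R^\X$, which need not be images. Its cost is the number of points. The answer says whether the classifier accepts their convex hull, and it also reveals their scores. A call to a complete $L_1$-certifier after an affine domain shift is such a query. The model therefore includes the use of many reference distributions, coverings by many $L_1$-balls, and adaptive subdivision into simplices.

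\begin{theorem}[Adaptive Domain Shifts]\label{thm:oracle}
Suppose that a randomised, adaptive verifier solves the gap problem at $\mu^*$ for all convex classifiers, and that it accesses the classifier only by queries of total cost at most $M$. Then $M\ge e^{K/1440}/(5N)$.
\end{theorem}

\begin{proof}
For each $v\in\R^\X$ fix an $L_1$-nearest point $v'\in B_R(\mu^*)$. For a $\kappa$-random set $Z$, consider the convex scores
\[
g_0(v)=\norm{v-v'}_1,\qquad g_Z(v)=\max\{g_0(v),\ \tau-v(Z^c)\}.
\]
The first accepts $B_R(\mu^*)$, so on $g_0$ the verifier answers ``robust'' with probability at least $2/3$. The second rejects every image supported on $Z$. By lemma \ref{lem:hard}, on $g_Z$ the verifier answers ``robust'' with probability at most $1/3+1/10$.

If $g_Z(v)\ne g_0(v)$, then $v'(Z^c)\le v(Z^c)+\norm{v-v'}_1<\tau$, and so $T(v')\subset Z$. For fixed $v$ this has probability at most $e^{-L}$. Now fix the coins of the verifier and run it on $g_0$. It uses at most $M$ points, and all answers are determined by their scores. The run on $g_Z$ therefore differs with probability at most $Me^{-L}$. Hence $Me^{-L}\ge 2/3-1/3-1/10>1/5$.
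\end{proof}

This bound is attained, up to the constants, by a single domain that works for all classifiers.

\begin{theorem}[Optimal Size of a Feasible Domain]\label{thm:main}
For all $n\ge2$ and $0<2r\le R\le n$,
\[
c\,(\log N+K)\ \le\ \max_\mu\ \log M(\mu;r,R)\ \le\ C\,(\log N+K).
\]
The lower bound holds for $\mu=\mu^*$.
\end{theorem}

\begin{proof}
An $(r,R)$-domain solves the gap problem with one query, so $M(\mu^*;r,R)\ge e^{K/1440}/(5N)$. Also $M(\mu^*;r,R)\ge N$, because $B_r(\mu^*)$ has dimension $N-1$. Together these give the lower bound.

For the upper bound we use theorem \ref{thm:attack}, which is proved independently in section \ref{sec:attack}. It gives a finitely supported distribution on $B_R(\mu)$ under which each half-space
\[
H_w=\Big\{v:\langle w,v\rangle\ge\max_{\nu\in B_r(\mu)}\langle w,\nu\rangle\Big\}
\]
has probability at least $p=N^{-C}e^{-CK}$. As in Nasz\'odi \cite{naszodi}, we apply the $\varepsilon$-net theorem of Haussler and Welzl \cite{haussler}: for any distribution on $\R^N$ and $0<p\le1/2$, there is a set $V$ of $O((N/p)\log(N/p))$ points of its support that meets every half-space of probability at least $p$. Since $V$ meets every $H_w$, no point of $B_r(\mu)$ can be strictly separated from $\conv V$. Thus $B_r(\mu)\subset\conv V$. The inclusion $\conv V\subset B_R(\mu)$ holds by convexity.
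\end{proof}

\subsection{Certification with Known Weights}

A complete implementation of the fine-tuned method may inspect the weights of the network. We show that this does not improve the exponent. A \textbf{pooling network} is a score computed by an affine layer, followed by layers that take maxima and sums. It is input-convex, so its $L_1$-balls can be certified exactly by evaluating it at their vertices. The \textbf{randomised exponential time hypothesis} \cite{impagliazzo,dell} states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{\delta k})$.

\begin{theorem}[Optimal Running Time]\label{thm:eth}
Let the radii $r(n)$ and $R(n)$ be computable in time polynomial in $n$. Suppose that $K(n)/\log n\to\infty$ and that $K(n+1)\le2K(n)$ for large $n$. Under the randomised exponential time hypothesis with constant $\delta$, no randomised algorithm solves the gap problem for pooling networks at $\mu^*$ in time $e^{c\delta K}\,\sigma^{O(1)}$, where $\sigma$ is the length of the input.
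\end{theorem}

The reduction encodes partial assignments by sets of empty pixels. An image in $B_R(\mu^*)$ can encode only few of them, and we isolate these by hashing. Marx \cite{marx} used hashing in a similar way for monotone circuits.

\begin{proof}
Take a 3-CNF formula on $k$ variables, with $k$ large, and the least $n$ with $K(n)\ge2880k$. Then $K\le5760k$ and $N=2^{o(k)}$, and lemma \ref{lem:hard} gives $L\ge k$. Let $m$ be a constant. After adding unused variables, split the variables into $m$ blocks of size $b=\lceil k/m\rceil$. Identify the assignments to a block with the integers $0\le a<2^b$. For each block $j$ and each $a$, draw an independent $\kappa^{1/m}$-random set $Z_{j,a}$.

For $T\subset\X$ let $A_j(T)=\{a:T\subset Z_{j,a}\}$. If $|T|\ge s$, the integers $a$ belong to this list independently, each with probability at most $e^{-L/m}\le2^{-b-2}$. By a union bound, except with probability $m\,2^N\,2^{bN}\,2^{-(b+2)N}=o(1)$,
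\begin{equation}\label{eq:lists}
|A_j(T)|<N\quad\text{for all $j$ and all $T$ with $|T|\ge s$.}
\end{equation}

Let $\mathcal P$ be the set of the first $b(mN)^2$ primes. For $p\in\mathcal P$, residues $\rho\in\{0,\dots,p-1\}^m$ and a clause $Q$, let $\phi_{p,\rho,Q}(v)$ be the minimum of the constant $1$ and of all $v(Z_{j,a}^c)$ such that $a\equiv\rho_j\pmod p$ and assigning $a$ to block $j$ makes a literal of $Q$ true. Put
\[
\Phi(v)=\sum_{p\in\mathcal P}\ \min_\rho\ \sum_Q\phi_{p,\rho,Q}(v),\qquad g=\frac\tau2-\Phi .
\]
Then $g$ is a pooling network. The primes have magnitude $2^{o(k)}$ and $m$ is constant, so $g$ can be written down in time $2^{k/m+o(k)}$. (Rounding $\kappa^{1/m}$ to $k^2$ bits changes the law of the sets by $o(1)$ in total variation.) On images, all terms of $\Phi$ are nonnegative.

Suppose that $(a_1,\dots,a_m)$ satisfies the formula. The set $Z=\bigcap_jZ_{j,a_j}$ is $\kappa$-random. With probability at least $9/10$ it supports an image $\nu\in B_r(\mu^*)$. Choosing $\rho_j=a_j\bmod p$ shows that $\Phi(\nu)=0$, so $\nu$ is rejected.

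Conversely, suppose that (\ref{eq:lists}) holds and that some $v\in B_R(\mu^*)$ is rejected. By lemma \ref{lem:hard}, the lists $A_j(T(v))$ contain fewer than $mN$ integers in total. The product of their positive pairwise differences is less than $2^{b(mN)^2}$. Hence some $p\in\mathcal P$ divides none of the differences. Since $\Phi(v)<\tau$, there is a $\rho$ with $\phi_{p,\rho,Q}(v)<\tau$ for all $Q$. So each clause is satisfied by a pair $(j,a)$ with $a\equiv\rho_j$ and $v(Z_{j,a}^c)<\tau$. The last inequality implies $a\in A_j(T(v))$. By the choice of $p$, each block has at most one such $a$. These partial assignments are therefore consistent, and the formula is satisfiable.

An algorithm with running time $e^{c\delta K}\sigma^{B}$, repeated a constant number of times, thus decides 3-SAT with bounded error in time $e^{5760c\delta k}\,2^{Bk/m+o(k)}$. Here we may assume $B\ge1$. For $c=1/20000$ and $m>2B/\delta$ this contradicts the hypothesis.
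\end{proof}

\subsection{Overview}

For $R\le1$ the exponent $K$ has order $Nr/R$, and for $R\ge1$ it has order $N\log(1+r)/R^2$. Domains of polynomial size exist for all images exactly when $K=O(\log N)$. Table \ref{tab} solves this condition for $R$. For convex classifiers the same thresholds govern the number of queries and, under the assumptions of theorem \ref{thm:eth}, the running time.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Radius $r$ to be certified & Order of the least $R$ at polynomial size\\
\hline
$r\le(\log N)/N$ & $rN/\log N$\\
$(\log N)/N\le r\le1$ & $\sqrt{rN/\log N}$\\
$1\le r\le n/2$ & $\sqrt{N\log(1+r)/\log N}$
\end{tabular}
\caption{How robust a classifier has to be before a domain of polynomial size is guaranteed to certify the radius $r$.}
\label{tab}
\end{table}

\section{Attack}\label{sec:attack}

We now construct a random image in $B_R(\mu)$ that competes with all of $B_r(\mu)$ in any given direction.

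\begin{theorem}[Oblivious Attack]\label{thm:attack}
Given $\mu$, $r$ and $R$, one can sample in expected polynomial time an image $v\in B_R(\mu)$, taking finitely many values, such that for every $w\in\R^\X$
\[
\Pr\Big[\langle w,v\rangle\ge\max_{\nu\in B_r(\mu)}\langle w,\nu\rangle\Big]\ge N^{-C}e^{-CK}.
\]
\end{theorem}

If a convex score is positive at some $\nu\in B_r(\mu)$, take for $w$ a subgradient at $\nu$. On the event in the theorem, the score is then positive at $v$ too. Hence $O(N^Ce^{CK})$ evaluations solve the gap problem for convex classifiers, which matches theorems \ref{thm:oracle} and \ref{thm:eth}.

The attack replaces $\mu$ by $t$ atoms and guesses what the adversary does to them. If $k$ atoms move, guessing which ones succeeds with probability only $\binom tk^{-1}$. This would lose a logarithm in the exponent, since we can afford only $e^{-O(k)}$. We avoid the loss by giving random weights to the atoms that stay and by subsampling those that move.

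Below, $t\ge4$ is a power of $4$ and $\eta=t^{-1/2}$. We use Markov's inequality in the form
\begin{equation}\label{eq:markov}
\Pr[(1-\eta)Y\le\E Y]\ge\eta\qquad\text{for }Y\ge0 .
\end{equation}

\subsection{Ordering and Reweighting}

We stratify along the Hilbert curve, a standard device in sampling \cite{owen}.

\begin{lemma}[Hilbert Order]\label{lem:hilbert}
There is a linear order on $\X$ such that all nonempty sets $A_1,\dots,A_b$ with $\max A_j\le\min A_{j+1}$ satisfy $\sum_j\diam(A_j)^2\le256N$.
\end{lemma}

\begin{proof}
Embed $\X$ in a grid whose side is a power of two less than $2n$. Let $h(x)\le4N$ be the position of $x$ on the Hilbert curve of this grid. Consecutive positions are adjacent, and each aligned run of $4^i$ positions fills a square of side $2^i$. For $x\ne y$, take the least $i\ge0$ with $4^i\ge|h(x)-h(y)|$. The two pixels lie in the same run or in consecutive runs. So $d(x,y)\le4\cdot2^i\le8|h(x)-h(y)|^{1/2}$. The ranges of $h$ on the sets $A_j$ have total length at most $4N$.
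\end{proof}

The next lemma adds noise to a binary partition with a magnitude that depends on the level. This resembles the private measure mechanism of He et al.\ \cite{he}. We need, in addition, exact unbiasedness for targets that have zero entries.

\begin{lemma}[Random Weights]\label{lem:weights}
There is an efficiently samplable distribution $\mathcal Q_t$ on finitely many probability vectors in $\R^t$ with the following property. Let $x_1\le\dots\le x_t$ be pixels and let $D_1,\dots,D_t\ge0$. Let $S\subset\{1,\dots,t\}$ have size $k<t$, and let $z$ be the uniform distribution on its complement. With probability at least $\frac\eta2e^{-55k}$, a sample $q\sim\mathcal Q_t$ satisfies
\begin{equation}\label{eq:weights}
(1-\eta)\sum_iq_iD_i\le\sum_iz_iD_i
\quad\text{and}\quad
\Big(1-\frac kt\Big)W_1\Big(\sum_iq_ie_{x_i},\sum_iz_ie_{x_i}\Big)\le C\eta n .
\end{equation}
\end{lemma}

\begin{proof}
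Consider the dyadic intervals $I\subset\{1,\dots,t\}$ of size $2^\ell$, where $\ell\ge1$ is the level of $I$. We specify a probability vector by giving, for each $I$, the fraction of the mass of $I$ that lies in its left half. Put $a_\ell=2^{-\lceil3\ell/4\rceil}$. Let $Q_\ell$ be the distribution on the grid points $\frac12+ja_\ell\in[0,1]$, $j\in\mathbb Z$, with probabilities proportional to $2^{-|j|}$. Its normalising constant lies in $[2,3]$. It has mean $\frac12$ and variance at most $6a_\ell^2$, because $\sum_{j\in\mathbb Z}j^22^{-|j|}=12$. Under $\mathcal Q_t$ all fractions are independent, and those of level $\ell$ have law $Q_\ell$.

Let $\theta_I$ be the fractions of $z$, with $\theta_I=\frac12$ if $z(I)=0$. We have $|\theta_I-\frac12|\le|S\cap I|/|I|$. This is trivial if $|S\cap I|\ge|I|/2$, and otherwise it follows from $|\theta_I-\frac12|\le|S\cap I|/(2|I\setminus S|)$. So the numbers $\varphi_I=|\theta_I-\frac12|/a_\ell$ satisfy
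\begin{equation}\label{eq:phi}
\sum_I\varphi_I\le\sum_{\ell\ge1}\frac{k}{2^\ell a_\ell}\le2k\sum_{\ell\ge1}2^{-\ell/4}\le11k .
\end{equation}

We compare $\mathcal Q_t$ with a second law, under which the fractions $\hat\theta_I$ are again independent but have means $\theta_I$.
\begin{itemize}
\item If $\varphi_I\le1$, draw $\hat\theta_I$ from $Q_\ell$ with probability $1-\varphi_I$. Otherwise take the point $\frac12\pm a_\ell$ on the side of $\theta_I$. The density with respect to $Q_\ell$ is at most $1+5\varphi_I$.
\item If $\varphi_I>1$, round $\theta_I$ without bias to one of the two neighbouring grid points. The density is at most $3\cdot2^{\varphi_I+1}\le12^{\varphi_I}$.
\end{itemize}
In both cases $\Var\hat\theta_I\le6a_\ell^2$ and the density is at most $e^{5\varphi_I}$. By (\ref{eq:phi}), the joint density is at most $e^{55k}$. It therefore suffices to show that (\ref{eq:weights}) has probability at least $\eta/2$ under the second law.

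Under that law each $q_i$ is a product of independent factors $\hat\theta_I$ or $1-\hat\theta_I$, so $\E q=z$. By (\ref{eq:markov}), the first inequality in (\ref{eq:weights}) has probability at least $\eta$.

For the second inequality, replace the $\theta_I$ by the $\hat\theta_I$ one at a time, in order of increasing level. When $I$ is treated, its mass is still $z(I)$. This step moves mass $z(I)|\hat\theta_I-\theta_I|$ by at most $\Delta_I=\diam\{x_i:i\in I\}$. Since $(1-k/t)z(I)\le|I|/t$, the left side of the second inequality is at most
\[
Y=\sum_I\frac{|I|}{t}\,\Delta_I\,|\hat\theta_I-\theta_I| .
\]
On level $\ell$, lemma \ref{lem:hilbert} gives $\sum\Delta_I^2\le256N$, and hence $\sum\Delta_I\le16n\sqrt{t/2^\ell}$. The summands of $Y$ are independent, so
\[
\E Y\le\frac{Cn}{\sqrt t}\sum_{\ell\ge1}2^{-\ell/4}\le C\eta n,\qquad
\Var Y\le\frac{CN}{t^2}\sum_{\ell=1}^{\log_2t}2^{\ell/2}\le C\eta^3n^2 .
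\]
By Chebyshev's inequality, $Y$ exceeds a sufficiently large constant multiple of $\eta n$ with probability at most $\eta/2$.
\end{proof}

\subsection{The Attack with $t$ Atoms}

Let $G(\cdot|x)$ be the distribution on $\X$ proportional to $(1+d(x,\cdot))^{-4}$. Its normalising constant is at most $1+\sum_{j\ge1}8j(1+j)^{-4}=1+8(\zeta(3)-\zeta(4))<2$. Hence
\begin{equation}\label{eq:G}
G(y|x)\ge(1+d(x,y))^{-5}\qquad\text{for }y\ne x .
\end{equation}

\begin{algorithm}[h]
\caption{Oblivious attack with $t$ atoms}\label{alg}
\textbf{Input} An image $\mu$ and a power of four $t\ge4$.\quad \textbf{Output} An image $v$.
\begin{algorithmic}[1]
\STATE Cut the mass of $\mu$, in the Hilbert order, into $t$ equal parts $\frac1t\mu_1,\dots,\frac1t\mu_t$.
\STATE Draw $x_i\sim\mu_i$ independently for $i=1,\dots,t$.
\STATE Independently draw $q\sim\mathcal Q_t$, a uniform $k\in\{0,\dots,t\}$ and a uniform pixel $x^*$.
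\STATE $v'\leftarrow(1-k/t)\sum_iq_ie_{x_i}$
\IF{$k\ge1$}
\STATE $\beta\leftarrow\lfloor t/k\rfloor$,\quad $b\leftarrow\lceil k/\beta\rceil$,\quad $\beta_1,\dots,\beta_{b-1}\leftarrow\beta$,\quad $\beta_b\leftarrow k-(b-1)\beta$
\STATE Independently for $j=1,\dots,b$, draw a uniform $i_j\in\{1,\dots,t\}$ and then $y'_j\sim G(\cdot|x_{i_j})$.
\STATE $v'\leftarrow v'+\frac1t\sum_j\beta_je_{y'_j}$
\ENDIF
\STATE $v\leftarrow(1-\eta)^2v'+(1-(1-\eta)^2)e_{x^*}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Success Probability]\label{lem:core}
There is an absolute constant $C_1$ with the following property. For all $\varrho>0$, $\nu\in B_\varrho(\mu)$ and $w\in\R^\X$, the output of algorithm \ref{alg} satisfies
\[
\langle w,v\rangle\ge\langle w,\nu\rangle\quad\text{and}\quad W_1(\mu,v)\le\tfrac32\varrho+C_1\eta n
\]
with probability at least $(Nt)^{-C}(1+\varrho)^{-Ct}$.
\end{lemma}

\begin{proof}
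Put $D(x)=\max_yw_y-w_x\ge0$ and $D(v)=\sum_xv_xD(x)$. The first claim is equivalent to $D(v)\le D(\nu)$.

\emph{Sampling the adversary.} Let $\pi$ be an optimal coupling of $\mu$ and $\nu$. For the analysis, draw $y_i\sim\pi(x_i,\cdot)/\mu_{x_i}$, using fresh randomness for each $i$. Put
\[
\hat\nu=\frac1t\sum_ie_{y_i},\qquad d_i=d(x_i,y_i),\qquad J=\frac1t\sum_id_i,\qquad\Lambda=\prod_i(1+d_i).
\]
Then $\E\hat\nu=\nu$ and $\E J\le\varrho$. The $d_i$ are independent and at most $2n$. So $\Var J\le2n\varrho\eta^2$, and $\E\Lambda\le(1+\varrho)^t$ by the inequality of arithmetic and geometric means. Consider the events
\begin{equation}\label{eq:good}
(1-\eta)D(\hat\nu)\le D(\nu),\qquad J\le\tfrac32\varrho+4\eta n,\qquad\Lambda\le\frac4\eta(1+\varrho)^t .
\end{equation}
The first has probability at least $\eta$ by (\ref{eq:markov}). The second fails with probability at most $\eta/4$, by Chebyshev's inequality and $(\varrho/2+4\eta n)^2\ge8\varrho\eta n$. The third fails with probability at most $\eta/4$ by Markov's inequality. So all three hold with probability at least $\eta/2$.

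Condition on pairs $(x_i,y_i)$ that satisfy (\ref{eq:good}), and let $S=\{i:y_i\ne x_i\}$. With probability at least $1/((t+1)N)$, the algorithm draws $k=|S|$ and a pixel $x^*$ with $D(x^*)=0$. Condition on this as well. Note that $2^k\le\Lambda$.

\emph{The atoms that stay.} If $k<t$, apply lemma \ref{lem:weights} with $D_i=D(x_i)$. With probability at least $\frac\eta2e^{-55k}$, the vector in line 4 is within $W_1$-distance $C\eta n$ of $\frac1t\sum_{i\notin S}e_{y_i}$, and its $D$-value is at most $(1-\eta)^{-1}$ times as large. If $k=t$, both vectors are zero.

\emph{The atoms that move.} Let $k\ge1$, since otherwise this step is void. Sort $S$ by the Hilbert order of the $y_i$, and cut it into consecutive blocks $S_1,\dots,S_b$ of sizes $\beta_1,\dots,\beta_b$. Let $i_j^*$ minimise $D(y_i)$ over $S_j$, and put $\xi=\frac1t\sum_j\beta_je_{y_{i_j^*}}$. Then $D(\xi)\le\frac1t\sum_{i\in S}D(y_i)$. Since $\sum_j\beta_j^2\le\beta k\le t$, lemma \ref{lem:hilbert} and the Cauchy--Schwarz inequality give
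\[
W_1\Big(\xi,\frac1t\sum_{i\in S}e_{y_i}\Big)\le\frac1t\sum_j\beta_j\diam\{y_i:i\in S_j\}\le16\eta n .
\]
Line 8 adds exactly $\xi$ if $(i_1,\dots,i_{b-1})$ is a permutation of $(i_1^*,\dots,i_{b-1}^*)$, if $i_b=i_b^*$, and if $y'_j=y_{i_j}$ for all $j$. By (\ref{eq:G}), this has probability at least $(b-1)!\,t^{-b}\Lambda^{-5}$. Put $f=b-1$. Then $f\le k/\beta\le2k^2/t$. For $f\ge1$, the inequality $\log(e/x)\le2/\sqrt x$ gives
\[
\log\frac{t^f}{f!}\le f\log\frac{et}{f}\le2\sqrt{ft}\le3k .
\]
So the probability is at least $t^{-1}e^{-3k}\Lambda^{-5}$, and this also holds for $f=0$.

\emph{Combining the steps.} The last two events are conditionally independent. When both occur, $(1-\eta)D(v')\le D(\hat\nu)$ and $W_1(\hat\nu,v')\le C\eta n$. Therefore
\[
D(v)=(1-\eta)^2D(v')\le(1-\eta)D(\hat\nu)\le D(\nu).
\]
For $\hat\mu=\frac1t\sum_ie_{x_i}$, lemma \ref{lem:hilbert} gives $W_1(\mu,\hat\mu)\le\frac1t\sum_i\diam\supp\mu_i\le16\eta n$. Further, $W_1(\hat\mu,\hat\nu)\le J$ and $W_1(v',v)\le2\eta\cdot2n$. The triangle inequality and (\ref{eq:good}) give the bound on $W_1(\mu,v)$.

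Finally, $e^k\le\Lambda^2$ implies $e^{-58k}\Lambda^{-5}\ge\Lambda^{-121}$. By (\ref{eq:good}), the total probability is at least
\[
\frac{\eta^2}{4Nt(t+1)}\Big(\frac\eta4\Big)^{121}(1+\varrho)^{-121t}.\qedhere
\]
\end{proof}

\subsection{Small Radii}

Lemma \ref{lem:core} needs about $N/R^2$ atoms, which is too many when $R$ is small. In that case we first guess a part of the image of mass $3R$ that contains everything the adversary moves.

\begin{proof}[Proof of theorem \ref{thm:attack}]
Put $m=\min\{1,3R\}$. We first choose a vector $0\le\alpha\le\mu$ of mass $m$. If $R\ge1/3$, take $\alpha=\mu$. Otherwise draw a uniform pixel $x_0$, and a set $U$ that contains each $x\in\supp\mu$ independently with probability $\min\{1,R/(N\mu_x)\}$. Let $\alpha^0$ equal $\mu$ on $U$. If $x_0\notin U$, let it equal $\min\{\mu_{x_0},r\}$ at $x_0$. Let it vanish elsewhere. If $\alpha^0$ has mass above $m$, output $\mu$. If not, let $\alpha$ be the point of mass $m$ on the segment from $\alpha^0$ to $\mu$.

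Let $t\ge4$ be the least power of $4$ with $C_1mn/\sqrt t\le R/4$. Since $1\le mn/R\le3n$, we have $t\le Cm^2N/R^2$ and $t=O(N)$. Run algorithm \ref{alg} on $\alpha/m$, call the result $\tilde v$, and put $v=\mu-\alpha+m\tilde v$. Output $v$ if $W_1(\mu,v)\le R$, which is checked by linear programming. Otherwise output $\mu$.

Now fix $w$. Maximising $\langle w,\nu\rangle$ over $B_r(\mu)$ is a linear program over the plans $\pi\ge0$ with first marginal $\mu$ and cost at most $r$. Let $\pi$ be an optimal vertex and $\nu$ its second marginal. The moved mass $\omega_x=\mu_x-\pi(x,x)$ sums to at most $r$. We claim that, with probability at least $e^{-CK}/(2N)$, the vector $\alpha$ is defined and $\alpha\ge\omega$.

This is clear for $R\ge1/3$, so let $R<1/3$. A vertex has at most $|\supp\mu|+1$ positive entries, so at most one row of $\pi$ has more than one. With probability at least $1/N$, no row other than $x_0$ has more than one. Then $\omega$ vanishes outside $S\cup\{x_0\}$, where $S=\{x\in\supp\mu:\pi(x,x)=0\}$. As $\mu(S)\le r$ and $\min\{1,1/a\}\ge e^{-a}$,
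\[
\Pr[S\subset U]\ge e^{-Nr/R}\ge e^{-CK}.
\]
Independently, $\mu(U\setminus S)\le2R$ with probability at least $1/2$, because its mean is at most $R$. On these events $\alpha^0\ge\omega$, and the mass of $\alpha^0$ is at most $r+2R+r\le3R$. This proves the claim.

If $\alpha\ge\omega$, we can subtract $\mu-\alpha$ from the diagonal of $\pi$. This shows that $\nu=\mu-\alpha+m\tilde\nu$ for some $\tilde\nu\in B_{r/m}(\alpha/m)$. By lemma \ref{lem:core}, with conditional probability at least $(Nt)^{-C}(1+r/m)^{-Ct}$ we have $\langle w,v\rangle\ge\langle w,\nu\rangle$ and
\[
W_1(\mu,v)\le m\,W_1(\alpha/m,\tilde v)\le\tfrac32r+\tfrac14R\le R .
\]
It remains to bound $t\log(1+r/m)$. For $R\ge1/3$ it is at most $CN\log(1+r)/R^2$. For $R<1/3$ it is at most $CNr/R$. In both cases it is $O(K)$.
\end{proof}

\section{Conclusion}

We have determined, up to a constant factor in the exponent, what it costs to make certification by an affine domain shift complete up to a gap between the radii $r$ and $R$. For convex classifiers the same exponent governs adaptive queries and, conditionally, running time. The extra cost of the fine-tuned method of \cite{wegel} is thus inherent in the requirement that adversarial examples be images.

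Our constants are large, and we do not propose algorithm \ref{alg} as a practical attack. The lower bounds concern worst-case classifiers and, for $R<1/2$, a specially chosen image. It remains open to determine $M(\mu;r,R)$ for each individual image, and to find its dependence on $R/r$ as this ratio tends to one.

\begin{appendices}
\section{Classifiers with One Hidden Layer}\label{app}

For linear classifiers, the exact Wasserstein radius is the solution of a convex program for each class \cite[appendix A]{wegel}. This tractability is lost with one hidden layer, even if the score stays convex. The proof places the usual conflict graph of a formula on the grid.

\begin{theorem}[One Hidden Layer]
For every fixed $0<\varepsilon<1$, the gap problem with $\mu=u$, $r=1$ and $R=n^{1-\varepsilon}$ is NP-hard. This holds for ReLU networks with one hidden layer whose output weights all equal one.
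\end{theorem}

\begin{proof}
By the PCP theorem \cite{almss}, there is a $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. Take a formula with $k$ clauses of three literals each, with $k$ large, and repeat every clause $k$ times. Put $h=k^{\lceil2/\varepsilon\rceil}$ and $n=3kh$. Divide $\X$ into $k^2$ square cells of side $3h$, one for each clause. Within a cell, assign the three classes of columns modulo $3$ to the three literals of the clause. Put $\tau'=1/(54k^2)$ and
\[
g(v)=\tau'-\sum_{\{A,A'\}}\min\{v(A),v(A')\},
\]
where the sum runs over the pairs of pixel sets that are assigned to complementary literals. For $a\le1$ we have $-\min\{a,a'\}=\ReLU(a-a')+\ReLU(1-a)-1$. So on images, $g$ agrees with a network of the stated form and of polynomial size.

If the formula is satisfiable, choose a true literal in each cell. Within each triple of columns, move all mass horizontally to the column of this literal. This costs at most $(0+1+2)/3=1$, and the resulting image has $g=\tau'>0$.

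Suppose instead that every assignment violates at least a fraction $\gamma$ of the clauses, and let $v$ be an image with $g(v)>0$. The literals whose sets have mass at least $\tau'$ contain no complementary pair, so they can all be made true. Hence at least $\gamma k^2$ cells have mass below $3\tau'=1/(18k^2)$. Under $u$, the central $h\times h$ square of a cell has mass $1/(9k^2)$. In each of these cells at least half of this mass must leave the cell, and so it travels a distance of at least $h$. Thus $W_1(u,v)\ge\gamma h/18$. Since $h^\varepsilon\ge k^2$, this exceeds $n^{1-\varepsilon}$ for large $k$.
\end{proof}
\end{appendices}

\end{document}
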